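# TIGHT BOUNDS FOR OPEN-LOOP COMPRESSION IN FEDERATED LEARNING WITH LINEAR CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed federated methods usually let each client see its own compression error. The algorithm ISCAM, as printed, does not use this information, and on a noisy analog link it is unavailable. We determine the cost of such *open-loop* compression. Our setting has $N\ge2$ arbitrarily heterogeneous smooth nonconvex clients, exact gradients and initialization, worst-case independent $\omega$-unbiased compressors, and unrestricted dimension. Clients query and upload linear combinations of the vectors they hold, while the server is arbitrary. Let $H=LR/\epsilon$, the iteration count of gradient descent, exceed a numeric constant. We characterize, up to numeric constants, all achievable numbers $M$ of uploads and $Q$ of broadcast vectors. For $H\ge N$, every open-loop method has $MQ\gtrsim\omega NH^2$, whereas clients that see their errors achieve $MQ\lesssim(1+\omega)\sqrt N H^2$. We also obtain the tight round complexity under partial participation, with any number of local steps. For fully participating methods with identical client rules and a linear averaging server, the complexity rises to $\Theta(H+\omega H^2/N)$ rounds. Hence no tuning gives the printed ISCAM its claimed worst-case $O(1/T)$ rate.

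## 1 INTRODUCTION

In distributed and federated learning, many clients train one model through a central server. Uploads are expensive, so only some clients participate in each round and their messages are compressed. Both devices add errors that grow with data heterogeneity. Control variables remove this dependence: a client stores an estimate of its gradient and transmits only a correction (Mishchenko et al., 2019; Karimireddy et al., 2020; Huang et al., 2024).

The paper *Improved Stochastic Controlled Averaging for Distributed and Federated Learning*, cited below as [ISCA], follows this approach with one unusual feature. In its compressed algorithm ISCAM, the server adds the *compressed* correction to its control variable, but the client adds the *uncompressed* one. The client therefore never needs to know what the server received. The paper claims an $O(1/T)$ rate with exact gradients, although its appendix analyzes a different update, in which the client uses the compressed correction.

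The printed update may be a misprint, but a method with this feature would be useful. Noise on an analog link, or quantization at a relay, arises after the message has left the client. The server can report the error back, but it has many clients to inform and broadcasts only a few vectors per round. This leads to our question:

*How much communication does heterogeneous federated learning need when **clients do not see their own compression errors**?*

### 1.1 MAIN RESULTS AND CONTRIBUTIONS

All results use the model of §2: exact gradients and initialization, linear clients, independent compressors, and the worst case over compressors and dimensions. The lower bounds also apply when gradient noise is allowed, since exact gradients are a special case.

- **The trade-off between uplink and downlink.** Theorem 1 identifies all achievable pairs of upload and broadcast budgets, with no logarithmic gap. The lower bound allows a nonlinear randomized server, adaptive client selection, and unlimited local steps.

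- **The round complexity.** Theorem 2 is tight in the accuracy, the compression parameter, the numbers $N$ and $S$ of total and active clients, and the number $q\ge2$ of vectors broadcast per round. The matching method, Algorithm 1, uses occasional acknowledgements.

- **A slower rate for symmetric methods.** Suppose that all clients participate and follow the same rule, and that the server combines only averages, linearly. Theorem 3 shows that the dependence on accuracy becomes $\epsilon^{-2}$. This class contains ISCAM with full participation.

Table 1: Rounds needed for $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ in the model of §2, simplified to $\omega\ge1$ and $H=LR/\epsilon\ge N$.

| Method or class | Clients use their errors | Rounds |
|---|---|---|
| SCALLION (Huang et al., 2024) | ✔ | $O(H\omega N/S)$ |
| DASHA-PP (Tyurin & Richtárik, 2023) | ✔ | $O(H+H\omega\sqrt N/S)$ |
| ISCAM, as claimed (refuted in §3.3) | ✗ | $O(H\omega(N/S)^{1/3})$ |
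| Open loop (Theorem 2) | ✗ | $\Theta\big(H+H\omega\sqrt N/S+H\sqrt{\omega N/(qS)}\big)$ |
| Symmetric, $S=N$ (Theorem 3) | ✗ | $\Theta(\omega H^2/N)$ |

### 1.2 RELATED WORK

MARINA (Gorbunov et al., 2021) and DASHA-PP (Tyurin & Richtárik, 2023) exploit independent compressors in nonconvex optimization. MARINA occasionally uploads uncompressed gradients, and DASHA-PP uses the compressor's output at the client. Neither operation is available in our open-loop model. Our gradient estimator follows DASHA-PP. What we add is the acknowledgement step and its analysis.

Lower bounds under compression are known for nonconvex problems with dependent compressors (Huang et al., 2022), convex problems with independent compressors (He et al., 2023), and compressed downlinks (Gruntkowska et al., 2024). To our knowledge, no earlier bound of this kind separates clients that see their errors from clients that do not.

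The value of feedback for linear transmission is classical (Schalkwijk & Kailath, 1966). Pu (2020) addresses the accumulation of link noise in gradient tracking, and Jha et al. (2022) prove limits of analog transmission in convex optimization.

Our hard function adapts the *dense weak hiding* chain of Peng et al. (2026), who proved the $\Omega(\sqrt N H)$ query bound for individually smooth finite sums. We take from them the gates, the radial normalization, and the balance between signal strength and chain length. We use random rotations in the manner of Carmon et al. (2020). The new part is Appendix C, which bounds how many clients can cancel their heterogeneity using a given set of broadcasts.

## 2 PROBLEM SETUP

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, where $N\ge2$, starting from $x^0=0$.

**Assumption 1** (Smoothness and gap). *Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le R$.*

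**Assumption 2** (Exact gradients). *Clients evaluate their gradients exactly. Initially, client $i$ holds $\nabla f_i(0)$ and the server holds $\nabla f(0)$.*

This is the initialization used in the analysis of [ISCA], and the noiseless regime in which it measures communication complexity.

**Definition 1** (Compressors). *Each $\mathcal C_i$ satisfies $\mathbb E\,\mathcal C_i(m)=m$ and $\mathbb E\|\mathcal C_i(m)-m\|^2\le\omega\|m\|^2$, where $\omega\ge0$. Every call uses fresh independent randomness.*

**Definition 2** (Method with linear clients). *A method performs finitely many actions of three kinds.*

- ***Query.*** *Client $i$ forms a linear combination $x$ of the vectors it holds and obtains $\nabla f_i(x)$.*
- ***Upload.*** *Client $i$ forms such a combination $m$, and the server obtains $\mathcal C_i(m)$.*
- ***Broadcast.*** *The server chooses any vector, and all clients obtain it exactly.*

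*The server then outputs any vector $\hat x$. Every choice, including the clients' coefficients, is a measurable function of a random seed, the server's vectors, and the inner products between all vectors held by anyone. This is the **open-loop** model. In the **closed-loop** model, an uploading client also obtains $\mathcal C_i(m)$.*

Linearity of the clients expresses uncoded transmission. Our lower bounds do not cover clients that protect quantized messages with error-correcting codes.

**Definition 3** (Rounds and symmetry). *In each round, $S$ clients are sampled uniformly and independently of the past. The server first broadcasts at most $q\ge2$ vectors. Each sampled client then makes at most $K+1$ queries, where $K\ge1$, and at most two uploads.*

*An open-loop method with $S=N$ is **symmetric** if all clients perform the same actions with the same coefficients, and the broadcasts and output are linear combinations of $\nabla f(0)$ and the client averages of corresponding received messages.*

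A method *solves the problem* if $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ for all dimensions, instances and compressors as above. Budgets must hold on every run and may not depend on $d$.

**Notation.** We write $H=LR/\epsilon$ and $\bar\omega=1+\omega$. The symbols $\lesssim,\gtrsim,\asymp,O,\Omega,\Theta$ hide numeric constants only. Throughout, $H$ exceeds a numeric constant $H_0$.

## 3 OPEN-LOOP COMPRESSION: TIGHT COMMUNICATION BOUNDS

### 3.1 REVIEW OF ISCAM

After its local steps, an ISCAM client computes an increment $\Delta_i^t$. Lines 14 and 18 of Algorithm 2 in [ISCA] then set
$$u_i^{t+1}=u_i^t+\Delta_i^t\quad(i\in\mathcal S^t),\qquad v^{t+1}=v^t+\frac1N\sum_{i\in\mathcal S^t}\mathcal C_i(\Delta_i^t).$$
ISCAM is an open-loop method with $q=2$, and it is symmetric when $S=N$. Summing its updates gives
$$v^t-\frac1N\sum_i u_i^t=\frac1N\sum_{\tau<t}\sum_{i\in\mathcal S^\tau}\big(\mathcal C_i(\Delta_i^\tau)-\Delta_i^\tau\big).$$
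Old errors thus remain even after the increments vanish. We ask how far any redesign can reduce their effect.

### 3.2 DEVELOPMENT OF THE LOWER BOUND

The hard instance has about $H/A$ consecutive stages, for a parameter $A$. At each stage, client $i$ sees $\theta+Ab_i$. The unit vector $\theta$ is the useful direction, and the vectors $b_i$ sum to zero.

An upload of this vector has error variance of order $\omega A^2$. Recovering $\theta$ by averaging therefore takes about $\omega A^2$ uploads. A client can do better only by subtracting an approximation that both it and the server hold. The vectors $b_i$ are almost orthogonal, so supplying most clients with such approximations takes about $N$ broadcasts.

When $A$ exceeds a large multiple of $\sqrt N$, each stage thus costs either $\Omega(\omega A^2)$ uploads or $\Omega(N)$ broadcasts. Varying $A$ produces the trade-off.

### 3.3 COMPLEXITY OF OPEN-LOOP METHODS

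Define
$$M^\star(Q)=\bar\omega H\min\{H,\sqrt N\}+\omega H^2\min\Big\{1,\frac NQ\Big\}.\tag{1}$$

**Theorem 1.** *Under Assumptions 1 and 2, an open-loop method with linear clients that solves the problem with $M$ uploads and $Q$ broadcasts must have*
$$Q\gtrsim H\qquad\text{and}\qquad M\gtrsim M^\star(Q).$$
*Conversely, for every $Q\ge H$, some such method uses $O(Q)$ broadcasts and $O(M^\star(Q))$ uploads. In closed loop, both statements hold with the second term of (1) deleted.*

**Theorem 2.** *Under Assumptions 1 and 2, for all $S\in[N]$, $K\ge1$, $q\ge2$ and $\omega\ge0$, the optimal number of rounds for open-loop methods with linear clients is*
$$\Theta\left(H+\frac{\bar\omega H}{S}\min\{H,\sqrt N\}+\min\left\{\frac{\omega H^2}{S},\;H\sqrt{\frac{\omega N}{qS}}\right\}\right).\tag{2}$$
*In closed loop, it is (2) without the last term.*

**Theorem 3.** *Under Assumptions 1 and 2, for all $K\ge1$, $q\ge2$ and $\omega\ge0$, the optimal number of rounds for symmetric methods is $\Theta(H+\omega H^2/N)$.*

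Appendix C proves the lower bounds, and Appendix D proves the upper bounds.

**Uplink savings are paid for on the downlink.** Let $\omega\ge1$ and $H\ge N$. Charge an upload $1/\omega$ of a full vector, as is customary up to constants (He et al., 2023). Theorem 1 gives
$$\underbrace{\frac{M}{\omega N}}_{\text{uplink per client}}\times\underbrace{Q}_{\text{downlink}}\gtrsim H^2 .$$
Uncompressed gradient descent already has a product of this order. In open loop, reducing its uplink by any factor increases its downlink by the same factor, up to constants. In closed loop, the uplink falls by $\sqrt N$ while the downlink stays $O(H)$.

**Required broadcast width.** In the same regime, the closed-loop round complexity is recovered exactly when $q\gtrsim\min\{\omega N/S,\,S/\omega\}$. For example, take $S=N$, $\omega=\sqrt N$ and $q=2$. The closed-loop, open-loop and symmetric complexities are then of order $H$, $N^{1/4}H$ and $H^2/\sqrt N$, respectively.

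**Consequences for ISCAM.** With exact gradients, Theorem 2 of [ISCA] claims $O(\bar\omega(N/S)^{1/3}H)$ rounds. Its detailed version also involves $\|\nabla f(0)\|^2\le2LR$, which changes only the constant when $L=1$.

By Theorem 3, the printed algorithm needs $\Omega(\omega H^2/N)$ rounds in the worst case when $S=N$, for every $K$ and every schedule of its four learning rates. For $\omega>0$, it therefore has no $O(1/\epsilon)$ guarantee. Changing Line 14 to use the compressed increment does not restore the claim either. The closed-loop bound $\Omega(\bar\omega\sqrt N H/S)$ contradicts it when $H\ge\sqrt N$ and $S=o(N^{1/4})$.

## 4 CAA: CONTROLLED AVERAGING WITH ACKNOWLEDGEMENTS

### 4.1 ALGORITHM DESCRIPTION

Algorithm 1 keeps ISCAM's mismatched control updates. The server records in $s_i$ the sum of the control increments received from client $i$. It occasionally returns this sum, which lets the client erase its entire mismatch. Each iteration takes two rounds, and clients listen only while active.

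---

**Algorithm 1** CAA: Controlled Averaging with Acknowledgements

**Input:** iteration count $n$; rates $\alpha$, $\beta$ and $\gamma=\beta S/N$; acknowledgement probability $\pi\le\min\{q,S\}/N$.

**Initialize:** $x^0=0$, $g^0=\nabla f(0)$, $u_i=\nabla f_i(0)$ and $s_i=0$.

For $t=0,\dots,n-1$:

1. The server sets $x^{t+1}=x^t-\alpha g^t$ and $v^t=\nabla f(0)+\frac1N\sum_i s_i$.
2. *(First round.)* A set $\mathcal S^t$ is sampled, and the server broadcasts $x^t$ and $x^{t+1}$.
3. Each $i\in\mathcal S^t$ uploads $\delta_i^t=\nabla f_i(x^{t+1})-\nabla f_i(x^t)$ and $r_i^t=\nabla f_i(x^t)-u_i$. It then sets $u_i\leftarrow u_i+\beta r_i^t$.
4. The server receives $\tilde\delta_i^t$ and $\tilde r_i^t$. It sets $s_i\leftarrow s_i+\beta\tilde r_i^t$ for $i\in\mathcal S^t$, and
$$g^{t+1}=(1-\gamma)g^t+\gamma v^t+\frac1S\sum_{i\in\mathcal S^t}(\tilde\delta_i^t+\gamma\tilde r_i^t).$$
5. *(Second round.)* The server picks $\min\{q,S\}$ of the newly sampled clients uniformly. It keeps each with probability $\pi N/\min\{q,S\}$, obtaining a set $\mathcal A^t$.
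6. For each $i\in\mathcal A^t$, the server broadcasts $s_i$, and client $i$ sets $u_i\leftarrow\nabla f_i(0)+s_i$.

**Output:** $x^t$ for a uniformly random $t\in\{0,\dots,n-1\}$.

---

### 4.2 CONVERGENCE ANALYSIS OF CAA

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put $\iota=\mathbf 1\{S<N\}$. Use either of the following settings.*

*(a) Take $\beta=1/(8\bar\omega)$, $\pi=\min\{q/N,\gamma/4\}$, and*
$$\Gamma^2=\frac{304\,\bar\omega^2N}{S^2}+\frac{6\omega}{S}\min\Big\{n,\frac Nq\Big\}.$$

*(b) Take $\beta=\pi=0$ and $\Gamma^2=n(\omega+2\iota)/S$.*

*With $\alpha=1/(L(1+\Gamma))$, Algorithm 1 satisfies*
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2LR(1+\Gamma)}{n}.$$

**Communication complexity of CAA.** The quantity $N/q$ is the time needed to acknowledge a typical client at full downlink capacity. Errors accumulate during that time, which explains the last term of (2).

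## 5 CONCLUSION

For linear clients with exact gradients, we have determined the worst-case cost of unseen compression errors up to numeric constants. Acknowledgements restore an $O(1/T)$ rate at a cost in broadcasts that no server can avoid. Symmetric methods remain limited to order $T^{-1/2}$. Matching open-loop upper bounds with stochastic gradients, and the complexity in a fixed dimension, are not addressed here.

## A THE HARD COMPRESSORS

Split $m\in\mathbb R^{JD}$ into blocks $m_1,\dots,m_J\in\mathbb R^D$, where $D>N$. Identify $\mathbb R^N$ with the span of $e_1,\dots,e_N$ in $\mathbb R^D$.

**Example 1** (Isotropic link noise). *Let $\mathcal C(m)_j=m_j+\sqrt\omega\,\|m_j\|\,\xi_j$, where the $\xi_j$ are independent and uniform on the unit sphere of $\mathbb R^D$.*

**Example 2.** *Use the same formula, with $\xi_j$ uniform on the unit sphere of $(\mathbb R^N)^\perp$.*

Both satisfy Definition 1. We use Example 1 for Theorems 1 and 2, and Example 2 for Theorem 3.

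## B PRELIMINARIES FOR THE LOWER BOUNDS

### B.1 NOTATION

For $A\ge200$, define
$$\theta=\frac1{\sqrt N}\sum_{i=1}^N e_i,\qquad b_i=e_i-\frac{\theta}{\sqrt N},\qquad a_i=\theta+Ab_i.$$
The $b_i$ sum to zero, and $\sum_i b_ib_i^\top$ is the projector onto $\mathbb R^N\cap\theta^\perp$. Hence
$$\frac1N\sum_i a_i=\theta,\qquad \frac{A^2}2\le\|a_i\|^2\le2A^2,\qquad\Big\|\sum_i a_ia_i^\top\Big\|=\max\{N,A^2\}.\tag{3}$$

For $y\in\mathbb R^D$, put $s=\sqrt{1+\|y\|^2}$, $\rho(y)=\langle\theta,y\rangle/s$ and $\rho_i(y)=\langle a_i,y\rangle/s$. Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Set $G_1(x)=1$ and $G_j(x)=G(\rho(x_{j-1}))$ for $j\ge2$. The chain is
$$\Phi_i(x)=\frac12\|x\|^2-\sum_{j=1}^JG_j(x)\big(1+\rho_i(x_j)\big),\qquad\Phi=\frac1N\sum_i\Phi_i.$$
We have $\nabla\rho_i(y)=a_i/s-\rho_i(y)y/s^2$ and
$$\nabla_j\Phi_i(x)=x_j-G_j(x)\nabla\rho_i(x_j)-G'(\rho(x_j))\big(1+\rho_i(x_{j+1})\big)\nabla\rho(x_j),\tag{4}$$
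where the last term is absent for $j=J$.

### B.2 PRELIMINARY RESULTS

**Lemma 1.** *For a numeric constant $\ell$, every $\nabla\Phi_i$ is $\ell A$-Lipschitz. Moreover, $\Phi(0)-\inf\Phi\le2J$, and $\|\nabla\Phi(x)\|\ge1/4$ whenever $\rho(x_J)<1/4$.*

*Proof.* Differentiation gives $|\rho_i|,\|\nabla\rho_i\|\le\|a_i\|$ and $\|\nabla^2\rho_i\|\le6\|a_i\|$. The same bounds hold for $\rho$ with $\|\theta\|=1$. Each summand of $\Phi_i$ therefore has Hessian norm $O(A)$. Summands of equal parity involve disjoint blocks, which proves smoothness. The gap follows from $\Phi(0)=-1$ and $\Phi\ge-2J$.

Let $j$ be the first index with $\rho(x_j)<1/4$, and write $y=x_j$ and $\rho=\rho(y)$. Since $G_j(x)=1$, averaging (4) gives $g:=\nabla_j\Phi(x)=y-\kappa\nabla\rho(y)$ with $\kappa\ge1$. Thus
$$\langle g,\theta\rangle=\rho s-\kappa(1-\rho^2)/s,\qquad\langle g,y\rangle=\|y\|^2-\kappa\rho/s^2.$$
There are four cases.

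- If $\|y\|\le1$ and $\rho\le0$, then $s\le\sqrt2$ and $\rho^2\le1/2$. So $-\langle g,\theta\rangle\ge1/(2\sqrt2)$.
- If $\|y\|\le1$ and $\rho>0$, then $-\langle g,\theta\rangle\ge\frac{15}{16\sqrt2}-\frac{\sqrt2}4>\frac14$.
- If $\|y\|>1$ and $\rho\le0$, then $\langle g,y\rangle\ge\|y\|^2$.
- If $\|y\|>1$ and $\rho>0$, let $w=(1-\rho^2)y-\rho\theta/s$. Then $\|w\|\le\frac54\|y\|$ and $\langle g,w\rangle=(1-\rho^2)\|y\|^2-\rho^2\ge\frac78\|y\|^2$.

In each case $\|g\|\ge1/4$. ∎

**The instance.** Let $h=H/(512\ell)$, and choose $H_0$ so that $h\ge200$. For $A\in[200,h]$, take $J=\lfloor4h/A\rfloor$, so that $J-2\ge h/A$. Define
$$f_i(x)=\frac{64\epsilon\ell A}{L}\,\Phi_i\Big(\frac{L}{8\sqrt\epsilon\,\ell A}\,O^\top x\Big),\qquad O=\operatorname{diag}(O_1,\dots,O_J).\tag{5}$$
For Theorems 1 and 2, the $O_j$ are independent uniformly random orthogonal matrices. For Theorem 3, $O$ is the identity.

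By Lemma 1, Assumption 1 holds, and $\|\nabla\Phi\|\ge1/4$ corresponds to $\|\nabla f\|^2\ge4\epsilon$. The model and the compressors are invariant under positive scaling, so we suppress the scalar factors in (5). We call $O^\top v$ the *canonical form* of $v$.

**Lemma 2.** *Fix a method with budgets $M$ and $Q$, symmetric in the case of Theorem 3. For large enough $D$, the following holds with probability at least $1/2$, in canonical coordinates. For each block $j$ there are unit vectors $\zeta_1,\zeta_2,\dots$, called noise vectors and blank vectors, such that:*

1. *Each received message has block $m_j+\sqrt\omega\|m_j\|\zeta$, with its own noise vector $\zeta$.*
2. *Block $j$ of each broadcast, and of the output, lies in the span of the $j$-th blocks of the server's earlier vectors and at most one new blank vector.*
3. *The Gram matrix of $e_1,\dots,e_N,\zeta_1,\zeta_2,\dots$ is within $1/100$ of the identity in operator norm.*

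*Proof.* Consider Example 1. In canonical coordinates, the noise vectors are uniform and independent of one another and of $O$. Draw $M$ of them per block in advance.

At any time, let $\mathcal F$ be generated by the seed, all these noise vectors, and the pairs $(v,O^\top v)$ for the vectors that the server has held or broadcast. By induction, the canonical forms of all client vectors are $\mathcal F$-measurable. So are all inner products, and hence the method's next choice.

An upload, like the initialization, reveals the image under $O$ of an $\mathcal F$-measurable vector. A broadcast or the output reveals the preimage of one. Under a uniformly random isometry, the image or preimage of a prescribed unit vector is uniform. Given that vector, the isometry between the orthogonal complements is again uniform. By induction, conditionally on $\mathcal F$, the $O_j$ are independent and uniform subject to the revealed pairs.

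Consequently, the component of a canonical broadcast or output block orthogonal to the server's earlier blocks is either zero or has a conditionally uniform direction in their orthogonal complement. This direction is the new blank vector. Items 1 and 2 follow.

Each block has at most $k=N+M+Q+1$ vectors in item 3. Every off-diagonal Gram entry has second moment at most $1/(D-k)$. Markov's inequality for the squared Frobenius norm bounds the failure probability by $10^4Jk^2/(D-k)$.

For a symmetric method with Example 2, item 2 holds without blank vectors, and the same moment bound applies. ∎

On this event, let $\mathcal Z_j$ be the span of the $\zeta_k$ of block $j$. Every $v\in\mathbb R^N+\mathcal Z_j$ has a unique expansion $v=v_0+\sum_kc_k\zeta_k$ with $v_0\in\mathbb R^N$. Item 3 gives
$$\|v_0\|^2+\sum_kc_k^2\le2\|v\|^2,\qquad|\langle y,v-v_0\rangle|\le\frac{\|y\|\|v\|}{50}\quad(y\in\mathbb R^N).\tag{6}$$

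## C LOWER BOUND ANALYSIS

We work in canonical coordinates on the event of Lemma 2. Block $j\ge2$ is *opened* by the first query with $\rho(x_{j-1})>1/8$.

**Lemma 3.** *Until the query that opens block $j\ge2$ is answered, block $j$ of every vector lies in $\mathcal Z_j$, and each gradient has the same block $j$ as its query. Blocks are opened in order, by distinct queries. If block $J$ is never opened, then $\|\nabla f(\hat x)\|^2\ge4\epsilon$.*

*Proof.* The initial gradients vanish in block $j$. If $x_j\in\mathcal Z_j$, then $\rho(x_j)\le1/50$ by (6). Before the opening we also have $G_j(x)=0$, so (4) reduces to $x_j$. Uploads and broadcasts add only noise and blank vectors. Induction proves the first claim.

A query with $x_j\in\mathcal Z_j$ cannot open block $j+1$, which proves the second claim. If block $J$ is never opened, then $\hat x_J\in\mathcal Z_J$, and Lemma 1 applies. ∎

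For $2\le j<J$, *phase $j$* runs from the query that opens block $j$ to the query that opens block $j+1$. It ends before the latter is answered. Fix a completed phase, with $M_j$ uploads and $Q_j$ broadcasts. Through Lemma 7, a vector means its $j$-th block.

At any time up to the end of the phase, let $\mathcal V$ be the span of all received messages and blank vectors so far. In open loop, let $\mathcal W\subseteq\mathcal V$ be the span of all broadcasts so far. In closed loop, let $\mathcal W=\mathcal V$. Both spaces grow with time.

Every answered query has $\rho(x_j)\le1/8$, so the last term of (4) vanishes. By induction, every vector formed by client $i$ can be written as
$$ca_i+w,\qquad c\in\mathbb R,\quad w\in\mathcal W,\tag{7}$$
with $c=0$ before the phase. Call client $i$ *informed* if $\operatorname{dist}(a_i,\mathcal W)<A/4$. An informed client stays informed. For an uninformed client,
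$$\|ca_i+w\|\ge|c|A/4.\tag{8}$$

In Lemmas 4 and 5, we assume $\omega>0$ or $\nu=0$, and interpret $0/0$ as $0$.

**Lemma 4** (Separating functional). *Fix a time in the phase and a vector $y\in\mathbb R^N$, and put $\phi_i=\langle y,a_i\rangle$. Suppose that clients with $\phi_i\ne0$ have made $\nu$ uploads so far in the phase, all while uninformed. Then $\langle y,\cdot\rangle$ extends from $\mathbb R^N$ to a linear functional $\lambda$ on $\mathbb R^N+\mathcal Z_j$ that vanishes on $\mathcal V$ and satisfies*
$$\sum_k\lambda(\zeta_k)^2\le\frac{16\,\nu\max_i\phi_i^2}{\omega A^2}.$$

*Proof.* Assign the values $\lambda(\zeta_k)$ chronologically, keeping $\lambda$ zero on the current $\mathcal V$. Blank vectors and unused noise vectors get the value zero.

Consider an upload $m=ca_i+w$ with noise vector $\zeta$. The value $\lambda(m)=c\phi_i$ is already determined. If it is zero, set $\lambda(\zeta)=0$. Otherwise this is one of the $\nu$ uploads, and we set
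$$\lambda(\zeta)=-\frac{c\phi_i}{\sqrt\omega\,\|m\|}.$$
In both cases, $\lambda$ vanishes on the received message. In the second case, (8) gives $\lambda(\zeta)^2\le16\phi_i^2/(\omega A^2)$. ∎

**Lemma 5** (Cost of opening a block). *Let $I\subseteq[N]$ contain every client that is informed at the end of the phase, and suppose $|I|\le N/2$. If clients outside $I$ make $\nu$ uploads in the phase, then*
$$|I|+\frac{32\nu}{\omega}\ge\frac{A^2}{1000}.$$

*Proof.* Put $\phi_i=0$ on $I$ and $\phi_i=N/(N-|I|)\le2$ elsewhere. Let $y'=A^{-1}\sum_i(\phi_i-1)e_i$. Then $y'\perp\theta$ and
$$\langle\theta+y',a_i\rangle=\phi_i,\qquad\|y'\|^2=\frac1{A^2}\Big(|I|+\frac{|I|^2}{N-|I|}\Big)\le\frac{2|I|}{A^2}.$$
Apply Lemma 4 to $y=\theta+y'$ at the end of the phase. This gives
$$\kappa^2:=\|y'\|^2+\sum_k\lambda(\zeta_k)^2\le\frac{2|I|+64\nu/\omega}{A^2}.$$

Let $v=ca_i+w$ be the query that ends the phase. If $i\in I$, then $\lambda(v)=0$. Otherwise $|\lambda(v)|\le2|c|\le8\|v\|/A$ by (8). Expanding $v$ as in (6), we obtain
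$$\langle\theta,v\rangle=\lambda(v)-\Big(\langle y',v_0\rangle+\sum_kc_k\lambda(\zeta_k)\Big)+\langle\theta,v-v_0\rangle\le\Big(\frac8A+\sqrt2\,\kappa+\frac1{50}\Big)\|v\|.$$
Since $\rho(v)>1/8$, the left side exceeds $\|v\|/8$. As $A\ge200$, we get $\sqrt2\kappa>0.065$, and so $\kappa^2>1/500$. ∎

Call a client *light* if it makes at most $\omega/16$ uploads in the phase.

**Lemma 6** (Counting informed clients).

*(a) In open loop with $A^2\ge N$, at most $3Q_j$ clients are informed at the end of the phase.*

*(b) In either model, if there are at least two light clients, then no light client is informed at the end of the phase.*

*Proof.* (a) Let $\mathcal W_0\subseteq\mathcal Z_j$ be the span of the broadcasts before the phase. Decompose $\mathcal W=\mathcal W_0\oplus\mathcal W_1$ orthogonally, so that $\dim\mathcal W_1\le Q_j$. Let $P_0$ and $P_1$ be the corresponding projectors.

By (6), $\|P_0a_i\|\le\|a_i\|/50$. An informed client therefore has
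$$\|P_1a_i\|^2\ge\Big(1-\frac1{2500}\Big)\frac{A^2}2-\frac{A^2}{16}\ge\frac{A^2}3.$$
On the other hand, (3) gives $\sum_i\|P_1a_i\|^2\le A^2Q_j$.

(b) Suppose otherwise, and consider the first time in the phase at which a light client $i$ is informed. All uploads of light clients so far in the phase were made while they were uninformed.

Choose another light client $i'$ and apply Lemma 4 to $y=e_i-e_{i'}$. Here $\phi_i=A$, $\phi_{i'}=-A$, the other values are zero, and $\nu\le\omega/8$. Thus $\|y\|^2+\sum_k\lambda(\zeta_k)^2\le4$. For every $w\in\mathcal W$, (6) now gives
$$A=\lambda(a_i-w)\le2\sqrt2\,\|a_i-w\|.$$
So $i$ is uninformed, a contradiction. ∎

**Lemma 7.** *Every completed phase has the following properties.*

1. *$Q_j\ge1$.*
2. *$M_j\ge\frac{\bar\omega}{51}\min\{N,A^2/1000\}$.*
3. *In open loop with $A\ge200\sqrt N$, either $Q_j>N/6$ or $M_j\ge\omega A^2/64000$.*
4. *For a symmetric method with Example 2, $M_j\ge\omega A^2/32000$.*

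*Proof.* **Item 1.** Without a broadcast in the phase, all vectors of client $i$ remain in $\mathbb Ra_i+\mathcal Z_j$, in either model. By (3) and (6), any such vector has $\langle\theta,v\rangle\le(2/A+1/50)\|v\|$. It cannot end the phase.

**Item 2.** Let $I$ be the set of clients that are not light. Each makes at least $\max\{1,\omega/16\}\ge\bar\omega/17$ uploads, so $|I|\le17M_j/\bar\omega$. This proves the claim if $|I|>N/3$.

Otherwise there are at least two light clients, and Lemma 6(b) lets us apply Lemma 5. Light clients upload nothing unless $\omega\ge16$, so $32\nu/\omega\le34M_j/\bar\omega$. Hence $51M_j/\bar\omega\ge A^2/1000$.

Items 3 and 4 are trivial for $\omega=0$, so assume $\omega>0$.

**Item 3.** If $Q_j\le N/6$, Lemma 6(a) shows that at most $N/2\le A^2/2000$ clients are informed. Apply Lemma 5 with this set as $I$.

**Item 4.** Let a permutation $\tau$ of $[N]$ act on every block by permuting $e_1,\dots,e_N$ and fixing $(\mathbb R^N)^\perp$. Then $\nabla\Phi_{\tau(i)}(\tau x)=\tau\nabla\Phi_i(x)$.

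We claim that all broadcasts are fixed by every $\tau$, and that corresponding client vectors satisfy $y_{\tau(i)}=\tau y_i$. This holds initially. Common linear combinations and gradient queries preserve it. The average of corresponding uploads is then fixed by $\tau$, and so is the noise of Example 2. This completes the induction.

It follows that $\mathcal W\subseteq\mathbb R\theta\oplus(\mathbb R^N)^\perp$, so $\operatorname{dist}(a_i,\mathcal W)\ge A\|b_i\|\ge A/\sqrt2$. No client is informed, and Lemma 5 applies with $I=\emptyset$. ∎

**Proof of the lower bounds in Theorems 1–3.** Fix a method that solves the problem, and fix $A\in[200,h]$. Some run in the event of Lemma 2 must open block $J$. Otherwise Lemma 3 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$ on average over $O$, and hence for some fixed $O$. Such a run completes at least $h/A$ phases. We use four choices of $A$.

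*First, take $A=200$.* Lemma 7(1) gives $Q\ge h/200$. Within a round, broadcasts precede queries, so consecutive openings occur in different rounds. Thus the number of rounds satisfies $T\ge h/200$.

*Second, take $A=\min\{h,200\sqrt N\}$.* Lemma 7(2) gives $M_j\gtrsim\bar\omega A^2$, so in either model
$$M\gtrsim\bar\omega h\min\{h,200\sqrt N\}.\tag{9}$$

*Third, in open loop, take $A=h\min\{1,N/(12Q)\}$.* If $A<200\sqrt N$, no new instance is needed, because (9) already gives $M\gtrsim\omega hA$. Otherwise $A\in[200,h]$, and at most $6Q/N\le h/(2A)$ phases have $Q_j>N/6$. By Lemma 7(3), at least $h/(2A)$ phases have $M_j\gtrsim\omega A^2$. In both cases,
$$M\gtrsim\omega hA\asymp\omega H^2\min\{1,N/Q\}.\tag{10}$$
This proves the lower bounds of Theorem 1.

For Theorem 2, regard the sampled sets as part of the seed, and substitute $M=2ST$ and $Q=qT$. The first choice of $A$ and (9) give the first two terms of (2). If $qT\le N$, then (10) gives $T\gtrsim\omega H^2/S$. If $qT>N$, it gives $T^2\gtrsim\omega NH^2/(qS)$.

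*Fourth, for a symmetric method, take $A=h$.* Lemma 7(4) gives $2NT\ge\omega h^2/32000$. Together with $T\ge h/200$, this proves the lower bound of Theorem 3. ∎

## D CONVERGENCE ANALYSIS FOR ALGORITHM 1

A superscript $t$ on $u_i$ or $s_i$ refers to the start of iteration $t$. Define $\delta_i^t$ and $r_i^t$ by the formulas of Step 3 for all clients, sampled or not. The *mismatch* of client $i$ is
$$z_i^t=\nabla f_i(0)+s_i^t-u_i^t.$$
Let $\hat z_i^t$ be its value after Step 4, and let $\bar z^t=\frac1N\sum_iz_i^t$. Set
$$X^t=\mathbb E\|x^{t+1}-x^t\|^2,\qquad V^t=\mathbb E\|g^t-\nabla f(x^t)\|^2,$$
$$U^t=\frac1N\sum_i\mathbb E\|r_i^t\|^2,\qquad Z^t=\frac1N\sum_i\mathbb E\|z_i^t\|^2,\qquad\hat Z^t=\frac1N\sum_i\mathbb E\|\hat z_i^t\|^2.$$
Then $U^0=V^0=Z^0=0$. Below, $\sum_t$ ranges over $0\le t<n$.

**Lemma 8.** *In setting (a) of Theorem 4,*
$$\sum_tU^t\le\frac{6L^2}{\gamma^2}\sum_tX^t,\qquad\sum_t\mathbb E\|\bar z^t\|^2\le\frac{6\omega L^2}S\min\Big\{n,\frac1\pi\Big\}\sum_tX^t.$$

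*Proof.* Let $\chi_i$ and $\chi_i'$ indicate $i\in\mathcal S^t$ and $i\in\mathcal A^t$. The updates give
$$\hat z_i^t=z_i^t+\beta\chi_i(\tilde r_i^t-r_i^t),\qquad z_i^{t+1}=(1-\chi_i')\hat z_i^t.$$
By unbiasedness, $\hat Z^t\le Z^t+\gamma\beta\omega U^t$. Also $Z^{t+1}=(1-\pi)\hat Z^t$. Summing these relations yields
$$\pi\sum_t\hat Z^t\le\gamma\beta\omega\sum_tU^t,\qquad\sum_tZ^t\le\min\Big\{n,\frac1\pi\Big\}\gamma\beta\omega\sum_tU^t.\tag{11}$$

Next, $r_i^{t+1}=y_i-\chi_i'\hat z_i^t$, where $y_i=(1-\beta\chi_i)r_i^t+\delta_i^t$. Conditionally on the start of the iteration, the variance decomposition and convexity give
$$\mathbb E\|y_i\|^2\le\|(1-\gamma)r_i^t+\delta_i^t\|^2+\beta\gamma\|r_i^t\|^2\le\Big(1-\frac{7\gamma}8\Big)\|r_i^t\|^2+\frac{\|\delta_i^t\|^2}\gamma.$$
Averaging over the independent indicator $\chi_i'$ bounds $\|r_i^{t+1}\|^2$ by $(1+\pi)\|y_i\|^2+2\pi\|\hat z_i^t\|^2$. Since $\pi\le\gamma/4$,
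$$U^{t+1}\le\Big(1-\frac{5\gamma}8\Big)U^t+\frac{2L^2}\gamma X^t+2\pi\hat Z^t.$$
Sum over $t$, and use (11) with $\beta\omega\le1/8$. We obtain $\frac{3\gamma}8\sum_tU^t\le\frac{2L^2}\gamma\sum_tX^t$, which proves the first claim.

For the second claim, condition on all the sets $\mathcal S^\tau$ and $\mathcal A^\tau$, which are independent of the compressors' randomness. Each $z_i^t/\beta$ is then a sum of compression errors over a fixed set of calls. These sets are disjoint for different clients, and the errors are martingale differences. Hence $\mathbb E\langle z_i^t,z_{i'}^t\rangle=0$ for $i\ne i'$, and $\mathbb E\|\bar z^t\|^2=Z^t/N$. Now combine (11), the first claim, and $\beta/\gamma=N/S$. ∎

**Lemma 9.** *In both settings of Theorem 4, $\sum_tV^t\le\Gamma^2L^2\sum_tX^t$.*

*Proof.* Given the start of iteration $t$, the mean of $g^{t+1}-\nabla f(x^{t+1})$ is
$$(1-\gamma)\big(g^t-\nabla f(x^t)\big)+\gamma\bar z^t.$$
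Sampling without replacement contributes variance at most $\frac{\iota}{SN}\sum_i\|\delta_i^t+\gamma r_i^t\|^2$. Compression contributes at most $\frac\omega{SN}\sum_i(\|\delta_i^t\|^2+\gamma^2\|r_i^t\|^2)$. Therefore
$$V^{t+1}\le(1-\gamma)V^t+\gamma\,\mathbb E\|\bar z^t\|^2+\frac{\omega+2\iota}S\big(L^2X^t+\gamma^2U^t\big).\tag{12}$$

In setting (b), $\gamma=0$. Each $V^t$ is then at most $\frac{\omega+2\iota}SL^2\sum_{\tau<n}X^\tau$, as required.

In setting (a), sum (12) and apply Lemma 8:
$$\sum_tV^t\le\Big(\frac{6\omega}S\min\Big\{n,\frac1\pi\Big\}+\frac{14\bar\omega}{S\gamma}\Big)L^2\sum_tX^t.$$
We have $\min\{n,1/\pi\}\le\min\{n,N/q\}+4/\gamma$ and $1/\gamma=8\bar\omega N/S$. The bracket is therefore at most $\Gamma^2$. ∎

**Proof of Theorem 4.** For an $L$-smooth $f$ and $x^{t+1}=x^t-\alpha g^t$, Lemma 2 of Li et al. (2021) states
$$f(x^{t+1})\le f(x^t)-\frac\alpha2\|\nabla f(x^t)\|^2-\Big(\frac1{2\alpha}-\frac L2\Big)\|x^{t+1}-x^t\|^2+\frac\alpha2\|g^t-\nabla f(x^t)\|^2.$$
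Take expectations and sum. Since $1/\alpha-L=L\Gamma\ge\alpha L^2\Gamma^2$, Lemma 9 shows that the last two terms have a nonpositive total. Hence $\frac\alpha2\sum_t\mathbb E\|\nabla f(x^t)\|^2\le R$. ∎

**Proof of the upper bounds in Theorems 1–3.** By Theorem 4, it suffices to have $n\ge2H(1+\Gamma)$. The method then uses $T=2n$ rounds.

*Theorem 3.* In setting (b), this condition holds for some $n\lesssim H+(\omega+\iota)H^2/S$. When $S=N$, the method is symmetric and $\iota=0$.

*Theorem 2.* If $H\le\sqrt N$, use setting (b). Otherwise use setting (a), where it suffices that
$$n\ge\max\left\{6H,\;\frac{105\,\bar\omega\sqrt NH}S,\;\min\left\{\frac{216\,\omega H^2}S,\;15H\sqrt{\frac{\omega N}{qS}}\right\}\right\}.$$
In closed loop, client $i$ can compute $s_i$ itself. Step 6 then needs no broadcast, and the analysis applies with $q=\infty$.

*Theorem 1.* If $\omega>1$, repeat each upload $\lceil\omega\rceil$ times and average. This replaces $\omega$ by $\omega/\lceil\omega\rceil\le1$. It multiplies the number of uploads by $\lceil\omega\rceil$ and divides (1) by the same factor, up to constants. We may therefore assume $\omega\le1$.

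Write $M^\star=M^\star(Q)$. Since $Q\ge H$, we have $H\le M^\star\le3NQ$. Apply Theorem 2 with $q=2$ and $S=\min\{N,\lceil M^\star/Q\rceil\}$. Then $M^\star/(3Q)\le S\le1+M^\star/Q$, and
$$ST\lesssim SH+M^\star+\min\{\omega H^2,\,H\sqrt{\omega NS}\}.$$
The first term is at most $2M^\star$. If $Q\le N$, the last term is at most $\omega H^2\le M^\star$. If $Q>N$, then $\omega NH^2S\le NH^2+(M^\star)^2$, so the last term is at most $H\min\{H,\sqrt N\}+M^\star\le2M^\star$.

Thus $ST\lesssim M^\star$ and $T\lesssim M^\star/S\le3Q$. The method uses $O(M^\star)$ uploads and $O(Q)$ broadcasts. In closed loop, the same calculation applies with the last term absent. ∎
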